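# Competitive Influence Maximization with Equal Weights and Deadline τ: The Optimal Exponent Is (1+o(1))√(τ/2) under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pham, Duong, Hoang and Thai introduced Budgeted Competitive Influence Maximization (BCIM) under a linear threshold model with a deadline $\tau$, and gave a sandwich algorithm with a data-dependent guarantee. We determine how far the guarantee can be improved when $\tau$ is fixed and both competitors use the same edge weights, as in their experiments. An algorithm has *exponent* $\gamma$ if it wins an expected share $\Omega_\tau(p^\gamma)$ of the network whenever the optimum wins a share $p$. Maximizing the sandwich bounds has exponent $\Theta(\tau)$. We give a polynomial-time algorithm with exponent $\sqrt{\tau/2}+3$. For unit costs, it simply seeds the endpoints of short backward random walks. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm has exponent below $\sqrt{\tau/2}-O(\tau^{1/3})$.

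**Keywords:** social networks; competitive influence maximization; sandwich approximation; hardness of approximation

## 1. Introduction

Influence Maximization asks for a small set of users who spread a product as widely as possible [2]. In BCIM [1], a company $A$ chooses this set within a budget. A rival $B$ spreads from known seeds, and only the first $\tau$ steps count. A seed of $A$ can start a cascade, or it can shield another seed's cascade from $B$. Seeds therefore complement one another, and the objective is not submodular.

Pham et al. [1] place the objective between two submodular functions and maximize both. The guarantee of their algorithm, SPBA, depends on how close the three functions are on the given input. This leaves open how much the method can lose and whether another method loses less.

We answer both questions for equal weights and a fixed deadline. Performance is measured by the exponent defined in the abstract, so exponent 1 means a constant-factor approximation. Our contributions are as follows.

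- **Algorithm.** Exponent $\sqrt{\tau/2}+3$ is achievable in polynomial time with arbitrary costs (Theorem 3). For unit costs, the algorithm uses the rival's seed set only to avoid selecting its members.
- **Matching lower bound.** Under the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, exponent $\sqrt{\tau/2}-O(\tau^{1/3})$ is necessary (Theorem 4). This holds on acyclic networks with unit costs and the inverse in-degree weights used in [1].
- **Limit of the sandwich.** Unconditionally, maximizing the two bounds of [1] has exponent between $(\tau-9)/6$ and $\tau+1$. No other nonnegative submodular lower bound certifies an exponent below $(\tau-9)/6$ (Theorem 5).

The hidden constants deteriorate quickly with $\tau$. The results concern worst-case guarantees and do not predict performance at the small deadlines tested in [1].

**Organization.** Section 2 reviews related work, and Section 3 gives preliminaries. Section 4 defines the problem and a path expansion of its objective. Section 5 presents the algorithm, Section 6 proves the lower bounds, and Section 7 concludes. Two proofs are deferred to Appendix A.

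## 2. Related Work

### 2.1. Influence Maximization

Kempe et al. [2] proved submodularity for a single cascade through a live-edge representation. Borgs et al. [4] introduced reverse sampling, including the idea of selecting a seed with probability proportional to its influence. Recent algorithms run in almost linear time [5,6]. Without submodularity, the problem can be NP-hard to approximate within $n^{1-\epsilon}$; see Schoenebeck and Tao [7].

### 2.2. Competitive Influence Maximization

Borodin et al. [8] proved square-root inapproximability for a broad family of competitive threshold models without a deadline. He et al. [9] gave the live-edge model with two independent edges per node, on which [1] builds. The sandwich strategy is due to Lu et al. [3]. We know of no earlier work that determines the exponent studied here.

The closest lower bound is that of Ghoshal and Lee [10]. Under SSEH, they prove a gap of roughly $\mu$ versus $\mu^r$ for selecting a $\mu$ fraction of the vertices of an $r$-uniform hypergraph. We need a related gap for moments of random walks (Lemma 5). It is a variant of the connection between small-set expansion and hypercontractivity found by Barak et al. [11], and we include a proof of the form we use.

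## 3. Preliminaries

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $\tau$. Table 1 collects the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $n$, $T$ | number of nodes, seed set of $B$ |
| $A_t$, $B_t$ | nodes won by $A$ and by $B$ up to step $t$ |
| $\mathbb I(S)$ | expected size of $A_\tau$ when $A$ seeds $S$ |
| $\alpha(v)$, $\beta(v)$ | live in-neighbors of $v$ for $A$ and $B$ |

### 3.1. The Diffusion Model

The network is a directed graph $G=(V,E)$. Both players use the same weights $w\ge0$, with $\sum_u w(u,v)\le1$. Each node draws one uniform threshold per player, independently. An inactive node is *ready* for a player once the weight of its in-neighbors won by that player reaches the corresponding threshold.

At steps $1,\dots,\tau$, a node ready for exactly one player joins that player permanently. A node ready for both joins $A$ with probability $a/(a+b)$ and otherwise joins $B$. Here $a$ and $b$ are the weights of its $A$-active and $B$-active in-neighbors. This is the TCLT model of [1] with $w_A=w_B$.

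We use the equivalent live-edge description [1, Section 4.3]. Each node $v$ draws independent pointers $\alpha(v)$ and $\beta(v)$. Each equals $u$ with probability $w(u,v)$ and is undefined with the remaining probability. An inactive $v$ is $A$-ready at step $t$ if $\alpha(v)\in A_{t-1}$, and $B$-ready if $\beta(v)\in B_{t-1}$. Ties are resolved as above, using an independent coin at each node.

### 3.2. Small-Set Expansion

SSEH [12] states that for every $\epsilon>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph, distinguish whether some set of measure $\delta$ has edge expansion at most $\epsilon$, or all such sets have expansion at least $1-\epsilon$. The measure $\mathrm{vol}$, inner products and norms refer to the uniform distribution on vertices.

**Theorem 1** ([13, Theorem 3.5], in the form given in [14, Section 2.4]). *Assume SSEH. There is $\theta\in(0,1]$ such that, for every integer $1/\mu$ and every $\xi>0$, it is NP-hard to distinguish the following cases for a regular graph with random-walk matrix $H$.*

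- *Yes: some $S$ with $\mathrm{vol}(S)=\mu$ has $\langle 1_S,H1_S\rangle\ge\mu/2$.*
- *No: every $S$ has $\langle 1_S,H1_S\rangle\le\mathrm{vol}(S)^{1+\theta}+\xi$.*

The cited No case is stated using Gaussian noise stability at a fixed correlation $\rho<1$. Gaussian hypercontractivity bounds this stability by $\mathrm{vol}(S)^{2/(1+\rho)}$.

## 4. Models and Problem Definition

### 4.1. The Problem and Its Exponent

**Definition 1.** An instance of BCIM consists of $G,w,T$, costs $c(v)\ge0$ and a budget $L$. A set $S\subseteq V\setminus T$ is *feasible* if $c(S)\le L$. The maximum of $\mathbb I$ over feasible sets is $\mathrm{OPT}$. For fixed $\tau$, an algorithm has *exponent* $\gamma$ if it always returns a feasible $R$ and
$$\mathbb E[\mathbb I(R)]/n\gtrsim(\mathrm{OPT}/n)^\gamma .$$

### 4.2. Protected Routes

Fix $S\subseteq V\setminus T$. A *route* is a simple path $P=(v_0,\dots,v_t)$ with $t\le\tau$, $v_0\in S$, $v_1,\dots,v_t\notin S\cup T$, and weight $w(P)=\prod_i w(v_{i-1},v_i)>0$. A pointer map *follows* $P$ if it sends $v_i$ to $v_{i-1}$ for all $i\ge1$.

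**Definition 2.** Let $X\subseteq V\setminus T$. A node $z\notin T$ is *$(X,i)$-threatened* if the walk $z,\beta(z),\beta^2(z),\dots$ first enters $T$ at a step $d\le i$, and none of $\beta(z),\dots,\beta^{d-1}(z)$ lies in $X$. A route $P$ is *protected* if no $v_i$ with $i\ge1$ is $(S\cup P,i)$-threatened. Put
$$\mathbb J(S)=\sum_P w(P)\Pr[P\text{ is protected}].$$

**Lemma 1.** *Let $A$ seed $R$, and let $\alpha$ follow a simple path $(u_0,\dots,u_t)$ outside $T$, with $u_0\in R$ and $t\le\tau$. Suppose every node of $X$ lies on this path or never becomes $B$-active. If no $u_i$ with $i\ge1$ is $(X,i)$-threatened, then $u_t\in A_t$.*

**Proof.** We show by induction on $y$ that $u_y\in A_y$ and that $B_y$ misses the path. A path node $u_i$ that is inactive before step $y$ has $i\ge y$. If it were $B$-ready, its $\beta$-walk would reach $T$ within $y$ steps through $B_{y-1}$. That set misses $X$, so $u_i$ would be threatened. Hence no path node joins $B$ at step $y$, and $u_y$ joins $A$ unless it has already done so. □

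In particular, a protected route followed by $\alpha$ activates its endpoint. Since $\alpha$ follows at most one route to each node, $\mathbb J(S)\le\mathbb I(S)$. Equal weights give a converse, proved in Appendix A.

**Lemma 2.** *When $A$ seeds $S$, every node $v$ satisfies*
$$\Pr[v\in A_\tau]\le2^{\tau+\tau^2}\sum_{P\text{ ends at }v}w(P)\Pr[P\text{ is protected}].$$
*Consequently $\mathbb I(S)\lesssim\mathbb J(S)$.*

Let $h_i(z)\le1$ be the total weight of the routes of length $i$ ending at $z$. For a route $W=(z_0,\dots,z_l)$, put $\kappa(W)=\min_{1\le y\le l}h_y(z_y)$, with $\kappa(W)=1$ if $l=0$.

**Lemma 3.**

*(a) For fixed $X$, any two intersections of events of the form "$z$ is not $(X,i)$-threatened" are positively correlated. Each single event has probability at least $h_i(z)$.*

*(b) For every $z$, we have $\sum_{W\text{ ends at }z}w(W)/\kappa(W)\le\tau^2$.*

**Proof.** (a) Delete the out-edges of $X$ and let $B$ spread alone. Then $z$ is $(X,i)$-threatened exactly when it is active by step $i$. The activation times have the same joint law as in the threshold description [2], where they are nondecreasing functions of independent thresholds. Increasing events in a product space are positively correlated by Harris's inequality [15]. Finally, if $\beta$ follows a route of length $i$ ending at $z$, then $z$ is not threatened.

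(b) The claim is trivial for $z\in S$. Otherwise use $1/\kappa(W)\le\sum_y1/h_y(z_y)$, and fix $l$ and $y$. Summing over the prefix ending at $z_y$ gives at most $h_y(z_y)$, which cancels the denominator. The suffixes ending at $z$ have total weight at most 1. □

## 5. The Proposed Algorithm for BCIM

**Outline.** An optimal solution may need $\tau$ seeds to protect one route, and a random sample is unlikely to contain them all. However, each protecting seed lies on a path that $B$ could have used. With equal weights, $A$ can use that path instead, and then needs only the protectors further downstream. We show that when there are many protectors, one near the end of the route offers a sufficiently likely path.

### 5.1. Description

Choose a uniform node and a uniform length in $\{0,\dots,\tau\}$. Walk backward for that many steps. Each step uses fresh randomness, moving from $z$ to $u$ with probability $w(u,z)$ and failing with the remaining probability. Let $\pi(z)>0$ be the probability of ending at $z$. Then $\sum_z\pi(z)\le1$, and $\pi$ can be computed by $\tau$ matrix–vector products.

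> **Algorithm 1 (unit costs, integer $L$).** Run $L$ independent walks. Return the endpoints of the successful walks, omitting nodes of $T$.

> **Algorithm 2 (arbitrary costs).**
> 1. List all feasible sets of at most $2\tau+2$ nodes.
> 2. For each listed set $F$ of exactly $2\tau+2$ nodes, form $R_F$ as follows. Keep a uniformly random half of $F$. Independently add each $z\notin F\cup T$ with $c(z)\le\min_{v\in F}c(v)$, with probability
> $$x(z)=\min\left\{1,\frac{(L-c(F))\,\pi(z)}{2c(z)}\right\},$$
> taken to be 1 if $c(z)=0$.
> 3. Estimate $\mathbb I$ by simulation for the listed sets and the feasible sets $R_F$. Return the best.

### 5.2. Theoretical Analysis

**Theorem 2.** *Let $\emptyset\ne S\subseteq V\setminus T$, and let $x:S\to(0,1]$ satisfy $\sum_{s\in S}\pi(s)/x(s)\le3$. Write $x(U)=\prod_{s\in U}x(s)$. Suppose a random set $R\subseteq V\setminus T$ satisfies $\Pr[U\subseteq R]\gtrsim x(U)$ for all $U\subseteq S$ with $|U|\le\tau+1$. With equal weights,*
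$$\mathbb E[\mathbb I(R)]/n\gtrsim(\mathbb I(S)/n)^{\sqrt{\tau/2}+3}.$$

**Proof.** All routes are defined with respect to $S$.

*Step 1: the protectors.* For a route $P=(v_0,\dots,v_t)$, let $\mathcal W_i$ be the set of routes of length at most $i$ ending at $v_i$. Write $s(W)$ for the first node of $W$.

For $i=t,t-1,\dots,1$, follow $\beta$ from $v_i$ for at most $i$ steps, stopping on entering $S\cup P\cup T$. Record the walk if it stops at a node of $S\setminus P$ at which no previous walk stopped. Read forward, a walk recorded at $v_i$ belongs to $\mathcal W_i$.

Let $W_1,\dots,W_k$ be the recorded routes in order. Put $s_j=s(W_j)$ and $U_j=\{v_0,s_1,\dots,s_j\}$. The recorded routes are vertex-disjoint, because two of them that met would lead to the same seed. The probability that $\beta$ follows given disjoint routes is the product of their weights. Thus, for every $f\ge0$,
$$\mathbb E_\beta\prod_{j=1}^k f(W_j)\le\prod_{i=1}^t\Big(1+\sum_{W\in\mathcal W_i}w(W)f(W)\Big).\tag{1}$$

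*Step 2: two ways to reach $v_t$.* Fix $R$. If $P$ is protected and $U_k\subseteq R$, then no $v_i$ is $(R\cup P,i)$-threatened. Indeed, a threatening walk would have to meet $S$, and the first seed it meets belongs to $U_k$. Lemma 1 gives
$$\mathbb I(R)\ge\sum_Pw(P)\Pr_\beta[P\text{ protected},\ U_k\subseteq R].\tag{2}$$

Next take $P$, an index $i\ge1$, and $W=(z_0,\dots,z_l)\in\mathcal W_i$, with $W\cap P=\{v_i\}$ and $v_0,z_0\in R$. Put $X=R\cup P\cup W$. Let $\mathcal E(P,i,W)$ be the event that:

1. $\alpha$ follows $W$ and $(v_i,\dots,v_t)$, while $\beta$ follows $(v_0,\dots,v_i)$;
2. no $v_{i'}$ with $i'>i$ is $(X,i')$-threatened;
3. no $z_y$ with $1\le y<l$ is $(X,y)$-threatened.

On this event, $v_0,\dots,v_i$ never become $B$-active, since their $\beta$-walks lead to $v_0\in R$. Also, $v_i$ is not threatened, since $\beta(v_i)\in X$. As $l\le i$, Lemma 1 applies to $W$ continued along $P$, and gives $v_t\in A_\tau$. Given $v_t,t,i,l$, the pointers determine $P$ and $W$. So at most $\tau^3$ of these events hold at once for each endpoint.

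Condition 1 has probability $w(P)w(W)$. Conditions 2 and 3 are independent of it, because their walks stop on entering $X$. Lemma 3(a) gives
$$\Pr[\mathcal E(P,i,W)]\ge w(P)\,\kappa(W)^\tau\,w(W)\Pr[\text{condition 2}].$$
Condition 2 is also independent of $\beta(z_1),\dots,\beta(z_l)$. The product of the last two factors is therefore the probability that $\beta$ follows $W$ and condition 2 holds. By the argument for (2), this happens whenever $P$ is protected and $W=W_j$ for some $j$ with $U_j\subseteq R$. Summing over $(P,i,W)$,
$$\tau^3\,\mathbb I(R)\ge\sum_Pw(P)\,\mathbb E_\beta\Big[1_{P\text{ protected}}\sum_{j=1}^k\kappa(W_j)^\tau1_{U_j\subseteq R}\Big].\tag{3}$$

Let $\nu$ be the probability distribution on pairs $(P,\beta)$ with mass $w(P)\Pr[\beta]\,1_{P\text{ protected}}/\mathbb J(S)$. Averaging (2) and (3) over $R$ yields
$$\mathbb E[\mathbb I(R)]\gtrsim\mathbb J(S)\,\mathbb E_\nu[Y],\qquad Y=\max\Big\{x(U_k),\ \max_{1\le j\le k}\kappa(W_j)^\tau x(U_j)\Big\}.\tag{4}$$

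*Step 3: two moment bounds.* Define
$$\phi(P)=\sum_{i=0}^t\sum_{W\in\mathcal W_i}\frac{w(W)}{x(s(W))}\ \ge\ \frac1{x(v_0)}.$$
To bound $\sum_Pw(P)\phi(P)$, fix $t$, $i$ and the length of $W$. The prefix of $P$ ending at $v_i$ sums to at most 1. What remains is $W$ continued along $P$, a walk of a fixed length at most $\tau$. Walks of that length starting at $s$ have total weight at most $(\tau+1)n\pi(s)$. Hence
$$\sum_Pw(P)\phi(P)\lesssim n\sum_{s\in S}\pi(s)/x(s)\lesssim n.\tag{5}$$

Put $M=\ln\phi(P)$ and $D_j=\ln(1/\kappa(W_j))$, both nonnegative, and let
$$Z=M+\sum_jD_j,\qquad Z'=M+\sum_j\big(\ln(1/x(s_j))-M\big)^+ .$$
With $f=1/\kappa$, the right side of (1) is at most $(1+\tau^2)^\tau$ by Lemma 3(b). With $f(W)=\max\{1,1/(\phi(P)x(s(W)))\}$, it is at most $3^\tau$. Writing $p=\mathbb J(S)/n$ and using (5),
$$\mathbb E_\nu e^{Z}\lesssim1/p,\qquad\mathbb E_\nu e^{Z'}\lesssim1/p.\tag{6}$$

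*Step 4: choosing a protector.* Since $\ln(1/x(U_j))\le jM+Z'$, we have $\ln(1/Y)\le Z'+Q$, where
$$Q=\min\Big\{kM,\ \min_{1\le j\le k}(jM+\tau D_j)\Big\}.$$
We claim that $Q\le(\sqrt{\tau/2}+1)Z$. This is clear if $Q\le M$. Otherwise $M>0$, and since $Q\le kM$,
$$\tau\sum_{j=1}^kD_j\ \ge\ \sum_{j\ge1}(Q-jM)^+\ \ge\ \frac{(Q-M)^2}{2M}.$$
The inequality of arithmetic and geometric means gives
$$Q-M\le\sqrt{2\tau M\textstyle\sum_jD_j}\le\sqrt{\tau/2}\;Z,$$
which proves the claim.

By (6) and Jensen's inequality, $\mathbb E_\nu Z$ and $\mathbb E_\nu Z'$ are at most $\ln(1/p)+O_\tau(1)$. Therefore
$$\mathbb E_\nu Y\ge\exp(\mathbb E_\nu\ln Y)\gtrsim p^{\sqrt{\tau/2}+2}.$$
Equation (4) and Lemma 2 finish the proof. □

**Theorem 3.** *For equal weights and fixed $\tau$, Algorithms 1 and 2 run in polynomial time and have exponent $\gamma=\sqrt{\tau/2}+3$.*

**Proof.** Let $S$ be optimal and, without loss of generality, nonempty. Let $U\subseteq S$ have between 1 and $\tau+1$ nodes.

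For Algorithm 1, put $x(s)=\min\{1,L\pi(s)\}$. Then $\sum_S\pi/x\le\sum_S(\pi+1/L)\le2$. Assign to each $u\in U$ its own $\lfloor L/|U|\rfloor\ge L/(2\tau+2)$ walks. They hit $u$ with probability $\gtrsim x(u)$, independently over $u$. Theorem 2 applies.

For Algorithm 2, the set $S$ is listed if $|S|\le2\tau+2$. Otherwise let $F$ consist of its $2\tau+2$ most expensive nodes, and set $x=1$ on $F$. Since $c(S\setminus F)\le L-c(F)$, the function $x$ is positive on $S$ and $\sum_S\pi/x\le3$. Consider three independent events:

- The kept half contains $U\cap F$. This has probability at least $4^{-\tau-1}$.
- All of $U\setminus F$ is added. This has probability $x(U)$.
- The other added nodes cost at most $L-c(F)$. This has probability at least $1/2$, by Markov's inequality.

When all three hold, $R_F$ contains $U$. It is feasible because $U\setminus F$ costs no more than the discarded half. Apply Theorem 2 to $R_F$, replacing it by $\emptyset$ when it is infeasible.

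Finally, there are $n^{O(\tau)}$ candidates, and each nonempty one has value in $[1,n]$. Polynomially many simulations estimate all their values within a factor 2 with probability at least $1/2$. □

Replacing an empty output by any affordable node also gives a worst-case approximation ratio. With $p=\mathrm{OPT}/n$, that ratio is $\lesssim\min\{pn,p^{1-\gamma}\}\le n^{1-1/\gamma}$.

## 6. Lower Bounds

All networks in this section are acyclic, with unit costs and weights $w(u,v)=1/\mathrm{indeg}(v)$. Thus every pointer is a uniform in-neighbor.

### 6.1. The Gadget

The set $T$ consists of $N$ nodes without in-neighbors. There is also a set of *candidates*, each with a single in-neighbor, which lies in $T$. We use three components.

- A *fan* of depth $d$ is a complete $N$-ary tree of depth $d$, directed toward its root.
- A *gate* of rate $\delta$ on $u$ is a node whose in-neighbors are $u$ and $1/\delta-1$ nodes of $T$. A backward walk *passes* the gate if it steps to $u$.
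- A *feeder* for a list $\Gamma$ has one relay per entry, with that entry as its only in-neighbor. All relays point to a hub, and a path of adjustable length leads from the hub to the feeder's root. A backward walk from the root reaches a uniform entry.

Fix positive integers $q,b,m,\Lambda$, put $r=qb$, and assume
$$r(m+2)+\Lambda\le\tau-q-3.\tag{7}$$
Fix rates $\eta,\delta_1,\dots,\delta_q$ whose reciprocals are integers at most $N$. Let $\Gamma$ be a list of candidates. Let $\Gamma'$ be either a list of candidates or a single node of $T$.

A *unit of level $r+1$* is a feeder for $\Gamma'$, said to have type $q+1$. For $j\le r$, a *unit of level $j$* belongs to *block* $g=\lceil j/b\rceil$ and has two fans.

- The *guard fan* has depth $\Lambda$, and its root is the *guard*. Each leaf is a gate of rate $\delta_g$ on the root of its own feeder for $\Gamma$. These feeders have type $g$.
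- The *main fan* has depth $m$, and its root is the root of the unit. Each leaf has two in-neighbors: the guard, and a private gate on the root of a private unit of level $j+1$. That gate has rate $\eta$ if $b$ divides $j$, and rate 1 otherwise.

The *gadget* is a unit of level 1. Choose the feeder lengths so that a backward walk from its root through a feeder of type $g$ reaches the entry after exactly $\tau-q-2+g$ steps. This is possible by (7).

**Lemma 4.** *Suppose $S$ contains no node of the gadget, and contains fractions $f$ and $f'$ of the entries of $\Gamma$ and $\Gamma'$. The root $o$ satisfies*
$$\Pr[o\in A_{\tau-1}]\gtrsim\eta^{2q}f'f^r\prod_{g=1}^q\delta_g^{\,b},\tag{8}$$
$$\Pr[o\in A_\tau]\lesssim f'(f+\eta^m)^r+\sum_{g=1}^q\delta_g^\Lambda(f+\eta^m)^{(g-1)b}.\tag{9}$$

**Proof.** Give each route ending at $o$ the type of its feeder. Call a guard *open* if its $\beta$-walk reaches a seeded entry. A guard in block $g$ is open with probability $\delta_gf$.

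The routes of type $q+1$ have length $\tau-1$ and total weight $2^{-r}\eta^qf'$. Fix one, and require that:

- the guards of its $r$ units are open;
- $\beta$ passes every gate on the route;
- the $\beta$-walk from each non-leaf main-fan node on the route steps onto the route or reaches that unit's guard.

These events are independent. Their probabilities are $f^r\prod_g\delta_g^b$, $\eta^q$, and at least $2^{-rm}$. Together they protect the route: each remaining node points to the route or to an open guard, except possibly the hub $v_2$, which is three steps from $T$. Lemma 1 gives (8).

For (9), fix a route of type $g$. Consider a $\beta$-walk from $v_i$ that avoids the rest of the route. By the choice of lengths, it threatens $v_i$ if it fails to pass a gate, or reaches an unseeded entry through a feeder of type below $g$.

If $g\le q$, the route contains $\Lambda$ non-leaf nodes of a guard fan. Each is threatened unless its pointer follows the route or its walk passes a gate of rate $\delta_g$. This has probability at most $1/N+\delta_g\le2\delta_g$.

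The route also crosses $(g-1)b$ units in blocks below $g$, and it avoids their guards. Consider one such unit. If its guard is not open, each of its $m$ non-leaf main-fan nodes on the route is threatened unless one of the following happens:

- its pointer follows the route;
- its walk avoids this guard and passes a gate of rate $\eta$ at the end of the block;
- its walk avoids this guard and reaches a seeded entry through a feeder of the same block.

These have total probability at most $2\eta+f$. The unit's necessary condition therefore has probability at most $f+(2\eta+f)^m\lesssim f+\eta^m$.

The events for different route nodes and guards use disjoint sets of pointers, so the bounds multiply. Routes of each type have total weight at most 1, and those of type $q+1$ at most $f'$. Lemma 2 gives (9). □

To *assemble* a family of gadgets with precision $\zeta\le1/2$, take equally many copies of each member, at least $L/\zeta$ in total. The copies share only $T$ and the candidates. Give every root the same number of *followers*, each having that root as its only in-neighbor. Use enough followers that they form at least a $1-\zeta$ fraction of all nodes.

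A feasible set touches at most a $\zeta$ fraction of the copies, followers included. Its share is therefore $\lesssim\zeta$ plus the family average of (9). A set of candidates has share $\gtrsim$ the family average of (8).

### 6.2. Hardness of Approximation

The following lemma is proved in Appendix A.

**Lemma 5.** *For every $r\ge2$ there is an even $\ell$ such that the following holds for all sufficiently small $\mu$. In the No case of Theorem 1 with $\xi=\mu^{2r}$, every $S$ with $\mathrm{vol}(S)\le\mu$ has $\|H^\ell1_S\|_r^r\le\mu^{r-1}$.*

**Theorem 4.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ such that, for all sufficiently large fixed $\tau$, no randomized polynomial-time algorithm has exponent below $\sqrt{\tau/2}-C\tau^{1/3}$. This holds on acyclic networks with unit costs and $w_A=w_B=1/\mathrm{indeg}$.*

**Proof.** Set
$$q=\lceil\tau^{1/6}\rceil,\quad m=q^2,\quad b=\lceil\sqrt{2\tau}/q\rceil,\quad r=qb,\quad\Lambda=\tau-q-3-r(m+2).$$
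For a large constant integer $K$, put
$$\mu=K^{-m\Lambda},\qquad\eta=\mu^{1/m},\qquad\delta_g=\mu^{(r-(g-1)b)/\Lambda},\qquad N=\mu^{-r}.$$
All rates have integer reciprocals at most $N$.

Take a graph from Theorem 1 with $\xi=\mu^{2r}$, and take $\ell$ from Lemma 5. Its vertices are the candidates, and $L$ is $\mu$ times their number. For each vertex $v$, form a gadget in which $\Gamma=\Gamma'$ lists, with multiplicity, the endpoints of all $\ell$-step walks from $v$. Assemble these gadgets with precision $\mu^r$. The network has polynomial size. If $S$ is the set of seeded candidates, the gadget of $v$ has $f=f'=(H^\ell1_S)(v)$.

In the No case, every term of (9) is at most $(f+\mu)^r$. Lemma 5 gives
$$\mathrm{OPT}/n\lesssim\mu^{r-1}.$$

In the Yes case, seed the promised set $S$. Since $\ell$ is even, Jensen's inequality over the eigenvalues gives $\langle1_S,H^\ell1_S\rangle\ge2^{-\ell}\mu$. Thus $f$ averages at least $2^{-\ell}$ on $S$, and $\mathbb E_vf^{r+1}\gtrsim\mu$. By (8),
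$$\mathrm{OPT}/n\gtrsim\mu^{\sigma},\qquad\sigma=1+\frac{2q}{m}+\frac{r(r+b)}{2\Lambda}=2+O(\tau^{-1/6}).$$

Suppose an algorithm has exponent $\gamma<(r-1)/\sigma$. For large $K$, its expected share in the Yes case is at least twice the bound for the No case. Both bounds are constants, so repeatedly running the algorithm and simulating its output distinguishes the cases with bounded error. This contradicts the assumptions. Finally, $r\ge\sqrt{2\tau}$ gives $(r-1)/\sigma\ge\sqrt{\tau/2}-O(\tau^{1/3})$. □

### 6.3. Comparison with Sandwich Approximation

We take the bound functions of [1] with paths of length up to $\tau$, as in its sampling routines. In our notation they are
$$\mathbb U(S)=\sum_Pw(P),\qquad\mathbb L(S)=\sum_Pw(P)\Pr[\text{no }v_i\text{ is }(\emptyset,i)\text{-threatened}].$$
They are submodular and satisfy $\mathbb L\le\mathbb I\le\mathbb U$. SPBA compares constant-factor maximizers of these two functions. It also allows a third candidate from an unspecified algorithm, which the next theorem does not cover.

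**Theorem 5.** *With equal weights, returning a constant-factor maximizer of $\mathbb L$ has exponent $\tau+1$. Conversely, for $\tau\ge10$ there are equal-weight instances, indexed by $\epsilon\to0$, with $\mathrm{OPT}\gtrsim\epsilon^3n$ and the following properties.*

*(a) Every constant-factor maximizer $S$ of $\mathbb L$ or $\mathbb U$ has $\mathbb I(S)\lesssim\epsilon^{(\tau-9)/2}n$ once $\epsilon$ is small enough.*

*(b) Every submodular $F$ with $0\le F\le\mathbb I$ has $F(S)\lesssim\epsilon^{(\tau-9)/2}n$ for all feasible $S$.*

**Proof.** Lemma 3 gives $\mathbb L(S)\ge\sum_Pw(P)\kappa(P)^\tau$ and $\sum_Pw(P)/\kappa(P)\le\tau^2n$. Jensen's inequality then gives $\mathbb L(S)/n\gtrsim(\mathbb U(S)/n)^{\tau+1}$. Applying this to an optimal set proves the first claim.

For the converse, take $q=b=1$, $m=\Lambda=\lfloor\tau/2\rfloor-3$, $L=2$, $\epsilon=K^{-m}$ and $N=1/\epsilon$, where $K$ is a growing integer. Use two gadgets:

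- the first has both rates equal to $\epsilon$, with $\Gamma=(x)$ and $\Gamma'=(y)$;
- the second has both rates equal to $K\epsilon$, with $\Gamma=(x')$ and $\Gamma'$ a node of $T$.

Assemble them with precision $\epsilon^m$, obtaining $n_0$ nodes. Add a separate out-star with center $a$ and $\lceil\epsilon^{m-1}n_0\rceil$ leaves.

By (8), $\mathbb I(\{x,y\})\gtrsim\epsilon^3n$. By (9) and $(K\epsilon)^m=\epsilon^{m-1}$, every other feasible set has value $\lesssim\epsilon^{m-1}n$. A nonnegative submodular function is subadditive, and $m-1\ge(\tau-9)/2$, so (b) follows.

The singletons $\{x\}$ and $\{y\}$ each have value $\lesssim\epsilon^mn$. Hence $\mathbb L(\{x,y\})\lesssim\epsilon^mn$, whereas $\mathbb L(\{a\})\gtrsim\epsilon^{m-1}n$. Similarly, $\mathbb U(\{x,y\})\lesssim\epsilon n$, whereas $\mathbb U(\{x'\})\gtrsim K\epsilon n$. For large $K$, the set $\{x,y\}$ is therefore a constant-factor maximizer of neither function. This proves (a). □

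## 7. Conclusions

With equal weights, maximizing the sandwich bounds of [1] has exponent $\Theta(\tau)$, while random-walk seeding has exponent $\sqrt{\tau/2}+3$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the latter is optimal to first order, including the leading constant. We have not determined the exponent for individual small deadlines, the best approximation ratio as a function of $n$, or the exponent for unequal weights.

## Appendix A

**Proof of Lemma 2.** For a route $P$, let $E_P$ be the event that $\alpha$ follows $P$ and each $v_i$ joins $A$ exactly at step $i$. Tracing $\alpha$ backward shows that every node of $A_\tau$ ends a route for which $E_P$ holds. Let $E_P^0$ be the subevent in which no node of $P$ faces a tie.

*Removing ties.* Consider the process in which each $v_i$ is forced to stay inactive until it joins $A$ at step $i$. This process depends only on the pointers and coins outside $P$; condition on them. Let $a_i$ and $b_i$ be the weights of the $A$-active and $B$-active in-neighbors of $v_i$ after step $i-1$ of the forced process.

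The real and forced processes agree as long as the nodes of $P$ behave as forced. So $E_P^0$ has conditional probability $w(P)\prod_i(1-b_i)$, and $E_P$ has conditional probability at most
$$w(P)\prod_i\Big(1-b_i+b_i\frac{a_i}{a_i+b_i}\Big).$$
Equal weights give $a_i\le1-b_i$, so the $i$th factor is at most $2(1-b_i)$. Hence $\Pr[E_P]\le2^\tau\Pr[E_P^0]$.

*Exchanging pointers.* On $E_P^0$, set $\beta'(z)=\alpha(z)$ for $z\in A_\tau\setminus(S\cup P)$, and $\beta'(z)=\beta(z)$ elsewhere. We claim that $P$ is protected under $\beta'$.

Otherwise, some $\beta'$-walk from $v_i$ first reaches $T$ within $i$ steps, with its interior outside $S\cup P$. If an interior node were in $A_\tau$, its successor would be too, and so on up to the node of $T$. This is impossible. The walk is therefore a $\beta$-walk whose interior never joins $A$. Then $B$ advances along it and $\beta(v_i)\in B_{i-1}$, contradicting $E_P^0$.

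Now let $\beta^*$ equal $\beta$ on $P$. At every other node, let it choose between $\alpha$ and $\beta$ by an independent fair coin. By equal weights, $\beta^*$ has the law of $\beta$ and is independent of $\alpha$ on $P$. Checking protection under $\beta'$ reads at most $\tau^2$ pointers, and $\beta^*$ agrees with all of them with probability at least $2^{-\tau^2}$. Thus
$$2^{-\tau^2}\Pr[E_P^0]\le w(P)\Pr[P\text{ is protected}].$$
Summing over the routes ending at $v$ proves the lemma. □

**Proof of Lemma 5.** Let $0\le f\le1$ satisfy $\mathbb Ef\le\mu$ and $F:=\|f\|_r\ge\mu^{1-1/r}$. We show that, for small $\mu$,
$$\|Hf\|_r^r\le\mu^{\theta/(3r^2)}F^r.\tag{A1}$$
The operator $H$ preserves the mean and the range $[0,1]$, and it does not increase the $r$-norm. So (A1) implies the lemma for any even $\ell\ge3r^3/\theta$.

Put $s=\mu^{1/(2r)}$ and $\mathcal D=\{sF,2sF,4sF,\dots\}\cap(0,1]$. Then $|\mathcal D|=O(\log(1/\mu))$. For $a\in\mathcal D$, let $X_a=\{a\le Hf<2a\}$ and $Y_a=\{a\le f<2a\}$. By Markov's inequality for the $r$th and first moments, both sets have measure at most
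$$u_a:=\min\{(F/a)^r,\ s\}.$$
Note that $u_a\ge\mu^r$.

For $a,b\in\mathcal D$, let $u_-$ and $u_+$ be the smaller and larger of $u_a,u_b$. The inner product $\langle1_{X_a},H1_{Y_b}\rangle$ is at most $u_-$. The No condition, applied to $X_a\cup Y_b$, also bounds it by $(2u_+)^{1+\theta}+\mu^{2r}\le5s^\theta u_+$. Taking a weighted geometric mean and using $r\ge2$,
$$\langle1_{X_a},H1_{Y_b}\rangle\le5s^{\theta/r}u_-^{1-1/r}u_+^{1/r}\le5s^{\theta/r}u_a^{1-1/r}u_b^{1/r}\le\frac{5s^{\theta/r}F^r}{a^{r-1}b}.$$

Write $\|Hf\|_r^r=\langle(Hf)^{r-1},Hf\rangle$. The points where $Hf<sF$ contribute at most $sF^r$. The part of $f$ below $sF$, in the second argument, contributes at most $sF\,\mathbb E(Hf)^{r-1}\le sF^r$. Summing the rest over $a,b\in\mathcal D$ gives
$$\|Hf\|_r^r\le\big(2s+5\cdot2^r|\mathcal D|^2s^{\theta/r}\big)F^r.$$
This implies (A1) for sufficiently small $\mu$. □
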